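# How Wasteful is Noisy Signaling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests are noisy. Does that matter for how much signaling wastes? Without noise, Frankel and Kartik (2026) show that under multiplicative costs the waste ratio depends on neither stakes nor cost convexity, and equals $\beta/(\beta+\sigma)$ in isoelastic environments. I add smooth, symmetric, log-concave noise to their model, with bounded types and convex costs, and let the stakes grow. Equilibria in which signaling does not die out exist. They recover the noiseless waste ratio if the growth rate of marginal cost tends to zero, and fail to if it has a positive or infinite limit. If the limit is infinite, waste vanishes. Under regularity conditions it does so at an explicit rate, which is *increasing* in $\sigma$. The same methods show that, for fixed stakes and general single-crossing costs, vanishing noise leaves exactly two outcomes: full separation and no signaling.

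## 1. Introduction

Tests are noisy. A student chooses how much to prepare, but a college sees only a score, which also reflects luck. The Spence (1973) model leaves out the luck. One might expect the omission to be harmless when the stakes are high, since preparation is then large relative to the noise.

Is it harmless for measuring signaling's waste? Frankel and Kartik (2026), henceforth FK, study the *waste ratio*: the share of a type's surplus that she spends in the separating equilibrium. Suppose action $a$ costs type $\theta$ the amount $D(a)S(\theta)$. FK show that the waste ratio then depends on neither the stakes nor the *difficulty* function $D$. If benefits have constant elasticity $\beta$ and the *strain* $S$ has constant elasticity $-\sigma$, the ratio is
$$\frac{\beta}{\beta+\sigma}.$$
They conclude that making a test harder does not reduce waste, whereas making it more discriminating, by raising $\sigma$, does.

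Difficulty is irrelevant in their model because a change in $D$ only relabels actions. Noise removes that argument, because it gives actions a natural unit. This paper asks which difficulty functions remain irrelevant.

Section 2 adds noise to FK's model. Types are bounded, and the noise is additive, smooth, symmetric, and log-concave, with normal and logistic noise as examples. Section 3 fixes the noise, takes $D$ convex, and lets the stakes grow. The answer turns on the growth rate of marginal cost,
$$\kappa(a):=\frac{D''(a)}{D'(a)},$$
which I assume has a limit $\kappa_\infty\in[0,\infty]$ as $a\to\infty$.

Proposition 1 shows that high-stakes equilibria are of two kinds. In *dormant* equilibria, the actions of all interior types tend to zero. In *active* equilibria, they all tend to infinity. Active equilibria exist at all high enough stakes. If $D'(0)=0$ and $D''$ is bounded near zero, then at high stakes every equilibrium with any signaling is active.

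The main result, Theorem 1, locates a threshold at exponential growth. If $\kappa_\infty=0$, waste in every active equilibrium converges to FK's ratio, whatever the type distribution. This case includes all convex power costs, however large the exponent. If $0<\kappa_\infty<\infty$, waste stays positive but does not converge to FK's ratio at all types. If $\kappa_\infty=\infty$, waste vanishes, even though actions diverge. So the intuition that convex costs contain waste has a valid form, but it requires marginal costs that grow at least exponentially.

Theorem 2 gives the formula that replaces FK's when $\kappa_\infty=\infty$, under a regularity condition on $\kappa$ and a moment condition on $S$. For instance, take an isoelastic environment with uniform types, standard normal noise, and stakes $s$. In any equilibrium with signaling, the mean type's waste satisfies
$$W\to\frac{\beta}{\beta+\sigma}\quad\text{if } D(a)=a^2,\qquad\qquad W\sim\frac{\beta\sigma}{8\ln s}\quad\text{if } D(a)=e^{a^2}-1 .$$
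The effect of $\sigma$ has changed sign. With the second cost function, a more discriminating test is more wasteful.

Section 4 applies the same tools to equilibrium selection. With fixed stakes and any cost function allowed by FK, equilibria have exactly two limits as the noise vanishes: the separating equilibrium and pooling on the zero action (Theorem 3). Section 5 concludes.

**Related Literature.** Noisy signaling goes back to Matthews and Mirman (1983). Carlsson and Dasgupta (1997) propose vanishing noise as a selection device in games where the receiver has two actions. The closest result I know is Proposition 2 of Si and Zhou (2026). With a continuum of types, linear costs, and an approve-or-reject decision, they show that two equilibria survive vanishing noise: pooling on zero, and an equilibrium with two effort levels. Their receiver's strategy is a single cutoff. Here the reward is strictly increasing in the posterior mean, so an entire reward schedule is endogenous, and the informative limit is full separation.

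De Haan, Offerman and Sloof (2011) and Jeitschko and Normann (2012) study noise with two types. Bilancini and Boncinelli (2014) find, in their model, that small noise upsets separation because the sender gains by lowering her signal. I use a deviation of that kind to rule out jumps in the limiting strategy. Kanodia, Singh and Spero (2005) show that imprecise measurement can temper signaling distortions, and Heinsalu (2015) studies noisy signaling equilibria in which effort is affine in type. My results cover all equilibria, without a functional form.

Whitmeyer (2026) studies how deterministic coarsening of actions saves signaling costs. In Frankel and Kartik (2019), stakes affect information because types are two-dimensional. I am not aware of earlier work that identifies the exponential threshold or the formula in Theorem 2.

## 2. Model

An agent's type $\theta\in[0,1]$ is drawn from an atomless distribution $F$ with full support and mean $\mu$. Knowing her type, she chooses an action $a\ge0$. An observer sees only the score
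$$y=a+\varepsilon Z,$$
where $\varepsilon>0$ and $Z$ is independent of $\theta$. The observer's estimate is $\hat\theta(y):=\mathbb E[\theta\mid y]$. The agent receives $V(\hat\theta)-C(a,\theta)$, where $V=sB$ and $s>0$ is the *stakes*.

**Assumption 1.**

1. $B$ is continuous on $[0,1]$, with $B(0)=0$ and $B(1)=1$. On $(0,1)$ it is continuously differentiable with $B'>0$.
2. For $\theta>0$, $C$ is finite and jointly continuous, with $C(0,\theta)=0$ and $\lim_{a\to\infty}C(a,\theta)=\infty$. For $a,\theta>0$, the derivative $C_a$ is positive and continuously differentiable, with $C_{a\theta}<0$. Finally, $C(a,0)=\lim_{\theta\to0}C(a,\theta)$.
3. $Z$ has density $g=e^{-\psi}$, where $\psi:\mathbb R\to\mathbb R$ is even and twice continuously differentiable, with $0<\psi''\le K$ for some $K<\infty$.

Parts 1 and 2 are FK's assumptions, with the normalization $B(1)=1$. Part 3 holds for normal and logistic noise. It implies that $g'$ is bounded and that the Fisher information $I:=\mathbb E[\psi'(Z)^2]$ is finite. Assumption 1 is maintained throughout.

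**Equilibrium.** Type $0$ has probability zero, so a strategy is a map $A:(0,1]\to\mathbb R_{\ge0}$. Every score is on path. Hence a strategy determines $\hat\theta(\cdot)$ by Bayes' rule, and with it the *reward*
$$r(a):=\mathbb E\big[B(\hat\theta(a+\varepsilon Z))\big].$$
The strategy is an *equilibrium* if $A(\theta)$ maximizes $s\,r(a)-C(a,\theta)$ for every $\theta>0$.

Because $C_{a\theta}<0$, every selection of best responses is nondecreasing. All but countably many types therefore have a unique best response, so mixing can be ignored. Equilibrium actions are bounded, since $C(A(\theta),1)\le s$. The reward is smooth (Appendix A), so any positive action satisfies
$$s\,r'(A(\theta))=C_a(A(\theta),\theta).\tag{1}$$
The *no-signaling* strategy $A\equiv0$ is always an equilibrium, as it makes $r$ constant.

**The Waste Ratio.** Following FK, I measure a type's signaling cost against what she would receive if her type were known.

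**Definition 1.** The *waste ratio* of type $\theta>0$ in equilibrium $A$ is $W(\theta):=C(A(\theta),\theta)/V(\theta)$.

The benchmark is the separating equilibrium of the noiseless game. FK show that it is unique, and that its strategy $A^*$ is continuous and solves $A'=V'/C_a$ on $(0,1)$ with $A^*(0)=0$ (their Section 2 and Proposition 2; see also Mailath, 1987). Write $W^*$ for its waste ratio. When $C(a,\theta)=D(a)S(\theta)$, their equation (6) gives
$$W^*(\theta)=\frac{S(\theta)}{B(\theta)}\int_0^\theta\frac{B'(t)}{S(t)}\,dt.\tag{2}$$
An environment is *isoelastic* if $B(\theta)=\theta^\beta$ and $S(\theta)=\theta^{-\sigma}$ with $\beta,\sigma>0$. In that case $W^*\equiv\beta/(\beta+\sigma)$.

## 3. Waste at High Stakes

This section fixes the noise and lets $s\to\infty$. I set $\varepsilon=1$, which is a choice of units for actions, and assume the following.

**Assumption 2.** $C(a,\theta)=D(a)S(\theta)$, where $D$ is convex and twice continuously differentiable on $(0,\infty)$, and $\kappa(a):=D''(a)/D'(a)$ converges to some $\kappa_\infty\in[0,\infty]$ as $a\to\infty$.

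Thus $\kappa$ is the proportional increase in marginal cost per unit of noise. Whether $\kappa_\infty$ is zero, positive, or infinite does not depend on the units. Since $D\to\infty$, l'Hôpital's rule gives
$$D'(a)/D(a)\to\kappa_\infty.\tag{3}$$

### 3.1. All or Nothing

Call an equilibrium *active* if $A(1/2)\ge1$, and *dormant* otherwise. A limit "in active equilibria" means a limit along every sequence of active equilibria whose stakes diverge, and likewise for dormant equilibria. The first result shows that the numbers $1/2$ and $1$ are immaterial.

**Proposition 1.** *Under Assumption 2:*

1. *In active equilibria, $A(\theta)\to\infty$ for every $\theta\in(0,1]$. In dormant equilibria, $A(\theta)\to0$ and $W(\theta)\to0$ for every $\theta\in(0,1)$.*
2. *An active equilibrium exists for all sufficiently large $s$.*
3. *If $D'(0)=0$ and $D''$ is bounded near zero, then for all sufficiently large $s$ the only dormant equilibrium is $A\equiv0$.*

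The proof is in Appendix B. Its main task is to exclude outcomes in which low types stay near zero while high types take large actions. An action three quarters of the way across such a gap would be attributed to the high group. Either a low type would move up to it, or a high type would move down to it.

### 3.2. The Exponential Threshold

**Theorem 1.** *Under Assumption 2, the following hold in active equilibria as $s\to\infty$.*

1. *If $\kappa_\infty=0$, then $W(\theta)\to W^*(\theta)$ for every $\theta>0$, and $\hat\theta(y)\to\theta$ in probability. In an isoelastic environment, $W(\theta)\to\beta/(\beta+\sigma)$.*
2. *If $0<\kappa_\infty<\infty$, then for every $\theta>0$,*
$$0<\liminf W(\theta)\le\limsup W(\theta)\le\frac{g(0)}{\kappa_\infty B(\theta)},$$
*and there is no sequence along which $W\to W^*$ at every type.*
3. *If $\kappa_\infty=\infty$, then $W(\theta)\to0$ for every $\theta>0$, and $\hat\theta(y)\to\mu$ in probability.*

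To see the issue, note that diverging actions need not reveal anything. What matters is whether the *differences* between actions diverge, and an interval of types might crowd into a band much narrower than the noise. The next lemma says that such types face the same marginal reward, in ratio. It concerns Bayesian updating alone, so the strategies need not be equilibria.

**Lemma 1.** *Let $\varepsilon=1$. Let $A_n$ be nondecreasing strategies, with estimates $\hat\theta_n$ and rewards $r_n$, and put $x_n(\theta):=r_n(A_n(\theta))$. Let $J\subseteq(0,1)$ be an open interval.*

1. *Suppose $x_n(\theta')-x_n(\theta)\to0$ for all $\theta,\theta'\in J$. Fix $\theta_1<\theta_2$ in $J$ and put $\delta_n:=A_n(\theta_2)-A_n(\theta_1)$. Then:*
   - *(a) $\delta_n\to0$;*
   - *(b) for some $c>0$ and all large $n$, $r_n'\ge c\,\delta_n$ on $[A_n(\theta_1),A_n(\theta_2)]$;*
   - *(c) if $r_n$ is nonconstant for all large $n$, then $r_n'(A_n(\theta_2))/r_n'(A_n(\theta_1))\to1$.*
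2. *Suppose $A_n(\theta')-A_n(\theta)\to\infty$ for all $\theta<\theta'$ in $J$. Then for each $\theta\in J$, $\hat\theta_n(A_n(\theta)+Z)\to\theta$ in probability, and so $x_n(\theta)\to B(\theta)$.*

The proof is in Appendix A. Types with different strains can face the same marginal reward only if $D'$ differs between them by a fixed factor. For this to happen across a band of vanishing width, $\kappa$ must be unbounded there. Crowding is therefore possible only near $a=0$, or at large actions when $\kappa_\infty=\infty$. The theorem's proof makes this precise.

**Proof of Theorem 1.**

*Step 1: Limits of arbitrary equilibria.* This step does not use Proposition 1. Take equilibria $A_n$ at stakes $s_n\to\infty$, and put $b_n:=D(A_n)/s_n$, so that $W_n=Sb_n/B$. The functions $b_n$ and $x_n$ are nondecreasing and uniformly bounded. By Helly's theorem, every subsequence has a further subsequence on which $b_n\to b$ and $x_n\to x$ pointwise on $(0,1]$. It suffices to prove the theorem along such subsequences.

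In the limit, incentive compatibility gives, for $0<t<\theta$,
$$S(\theta)\,[b(\theta)-b(t)]\le x(\theta)-x(t)\le S(t)\,[b(\theta)-b(t)].\tag{4}$$
Summing over finer and finer partitions and using the continuity of $S$,
$$x(\theta)-x(t)=\int_t^\theta S\,db\qquad\text{and}\qquad b(\theta)-b(t)=\int_t^\theta\frac{dx}{S}.\tag{5}$$

Suppose $b$ is constant on an open interval $J$. By (4), so is $x$, and part 1 of Lemma 1 applies. If types $\theta_1<\theta_2$ in $J$ satisfy (1) for large $n$, then $r_n$ is nonconstant, and parts (a) and (c) yield
$$A_n(\theta_2)-A_n(\theta_1)\to0\quad\text{and}\quad\int_{A_n(\theta_1)}^{A_n(\theta_2)}\kappa(a)\,da=\ln\frac{D'(A_n(\theta_2))}{D'(A_n(\theta_1))}\to\ln\frac{S(\theta_1)}{S(\theta_2)}>0.\tag{6}$$

Now suppose that $A_n\to\infty$ pointwise on $(\theta^*,1]$ for some $\theta^*\in[0,1)$. There are two consequences.

- **(i)** If $\kappa_\infty<\infty$, then (6) is impossible for types above $\theta^*$. So $b$ is strictly increasing, and hence positive, on $(\theta^*,1]$.
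- **(ii)** If $\kappa_\infty=0$, then every type in $(\theta^*,1]$ is revealed in the limit, and $x=B$ there. Indeed, for $\theta^*<t<\theta$, the integral of $D'/D$ from $A_n(t)$ to $A_n(\theta)$ tends to $\ln(b(\theta)/b(t))>0$. By (3), $A_n(\theta)-A_n(t)\to\infty$. Part 2 of Lemma 1 covers types in $(\theta^*,1)$, and monotonicity covers type $1$.

*Step 2: Active equilibria.* By Proposition 1, we may take $\theta^*=0$. Since $r_n'\le g(0)$ (Appendix A), condition (1) gives, for large $n$,
$$S(\theta)b_n(\theta)=r_n'(A_n(\theta))\,\frac{D(A_n(\theta))}{D'(A_n(\theta))}\le g(0)\,\frac{D(A_n(\theta))}{D'(A_n(\theta))}.\tag{7}$$

Let $\kappa_\infty=0$. Then $x=B$ by (ii). Equilibrium payoffs are nonnegative, so $S(1)b(t)\le B(t)\to0$ as $t\to0$. Hence (5) gives $b(\theta)=\int_0^\theta B'/S$, and $W_n\to W^*$ by (2).

Let $0<\kappa_\infty<\infty$. The lower bound follows from (i), and the upper bound from (3) and (7). Suppose that $W_n\to W^*$ at every type. Then $db=dB/S$, so $x-B$ is constant by (5). As $x\ge0$ and $B(0)=0$, the constant is nonnegative, which forces $x(1)=1$. However, $b(1)/b(1/4)$ is finite, so (3) implies that $A_n(1)-A_n(1/4)$ is bounded by some $M$. For $|z|\le1$, the posterior at score $A_n(1)+z$ then gives $[1/4,1/2]$ probability at least $F([1/4,1/2])\,g(M+1)/g(0)$. Thus $x(1)<1$, a contradiction.

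Let $\kappa_\infty=\infty$. Then $b\equiv0$ by (3) and (7), so $W_n\to0$. By (4) and Lemma 1, the difference between any two interior types' actions vanishes. Bayes' rule and dominated convergence give $\hat\theta_n(A_n(\theta)+z)\to\mu$ for every interior $\theta$ and every $z$. ∎

**Example 1.** Let $D(a)=a^\gamma$ with $\gamma\ge1$, in an isoelastic environment. Then $\kappa(a)=(\gamma-1)/a\to0$, so waste in active equilibria converges to $\beta/(\beta+\sigma)$. When $\gamma\ge2$, part 3 of Proposition 1 extends this to every equilibrium other than $A\equiv0$.

The theorem also shows what is lost when convexity eliminates waste. Costs never exceed $s$, so dominated convergence applies to the agent's ex-ante payoff per unit of stakes. In active equilibria of an isoelastic environment, that payoff tends to $\frac{\sigma}{\beta+\sigma}\mathbb E[\theta^\beta]$ if $\kappa_\infty=0$, and to $\mu^\beta$ if $\kappa_\infty=\infty$. These are the separation and pooling values in FK's Section 4. Their comparison of two equilibria thus also ranks two kinds of test.

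### 3.3. Beyond the Threshold

When $\kappa_\infty=\infty$, waste may vanish slowly, and its rate has an explicit formula. Write $u\sim v$ for $u/v\to1$, and let
$$\Gamma:=\operatorname{Cov}\big(\theta,-\ln S(\theta)\big)>0.$$

**Theorem 2.** *Under Assumption 2, suppose that $\kappa_\infty=\infty$, that $\ln\kappa$ is Lipschitz on some interval $[a_0,\infty)$, and that $\mathbb E[(\ln S(\theta))^2]<\infty$. Then in active equilibria, for every $\theta\in(0,1)$,*
$$W(\theta)\sim\frac{B'(\mu)}{B(\theta)}\cdot\frac{I\,\Gamma}{\kappa(D^{-1}(s))^2}\qquad\text{as } s\to\infty.$$
*In an isoelastic environment this becomes*
$$W(\theta)\sim\beta\sigma\Big(\frac{\mu}{\theta}\Big)^{\beta}\frac{I\,T}{\kappa(D^{-1}(s))^2},\qquad\text{where } T:=\int_0^1\Big(\frac t\mu-1\Big)\ln t\,dF(t).\tag{8}$$

The proof is in Appendix C. The Lipschitz condition holds for $D(a)=e^{a^\gamma}-1$ with $\gamma>1$, and for doubly exponential costs.

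Formula (8) departs from the noiseless one in three ways. First, all interior types incur asymptotically the same cost, so lower types lose a larger share of their surplus. Second, the type distribution matters, through its mean and the dispersion index $T$. Third, waste is proportional to $\sigma$. Fix an interior type and two strain elasticities. At high enough stakes, she wastes more in every active equilibrium under the higher elasticity than in any active equilibrium under the lower one.

The reversal has a simple source. Without noise, types are revealed for any $\sigma$, and a higher $\sigma$ only makes imitation easier to deter. Beyond the threshold, actions are spread over a band of width proportional to $\sigma/\kappa$. A higher $\sigma$ widens the band, so the observer puts more weight on the score, and every type works harder to raise it. This is the incentive in career-concerns models (Holmström, 1999; Dewatripont, Jewitt and Tirole, 1999), with the score's informativeness determined in equilibrium.

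**Example 2.** Take an isoelastic environment with uniform types, standard normal noise, and $D(a)=e^{a^2}-1$. Then $I=1$, $T=1/2$, and $\kappa(a)=2a+1/a$, so $\kappa(D^{-1}(s))^2\sim4\ln s$. Hence $W(1/2)\sim\beta\sigma/(8\ln s)$. By part 3 of Proposition 1, this holds in every equilibrium other than $A\equiv0$.

I have no general formula at the threshold itself. The next example lies outside the model, because types are unbounded and actions can be negative, but it shows how the two formulas connect.

**Example 3.** Let $\ln\theta\sim\mathcal N(0,\nu^2)$ and $Z\sim\mathcal N(0,1)$, with isoelastic $B$ and $S$, and $D(a)=e^{\kappa a}$ for $a\in\mathbb R$. Under a strategy $A(\theta)=a_0+h\ln\theta$ with $h>0$, the score explains a share $q=h^2\nu^2/(1+h^2\nu^2)$ of the variance of $\ln\theta$. The reward $r(a)$ is then proportional to $e^{\beta qa/h}$. Condition (1) holds for all types, for a suitable $a_0$, exactly when $\kappa h=\sigma+\beta q$. Equivalently,
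$$\frac{q}{1-q}=\frac{\nu^2(\sigma+\beta q)^2}{\kappa^2}.$$
A solution $q\in(0,1)$ exists, and (1) identifies a global optimum because $\beta q/h<\kappa$. Each type spends the fraction
$$\frac{\beta q}{\beta q+\sigma}$$
of her expected benefit. As $\kappa\to0$, this tends to $\beta/(\beta+\sigma)$. As $\kappa\to\infty$, it is asymptotic to $\beta\sigma\nu^2/\kappa^2$, which matches (8) at $\theta=\mu$ because $T=\nu^2$ for this distribution.

## 4. Application: Vanishing Noise

FK list their focus on the separating equilibrium as a limitation, since the noiseless game has many equilibria with pooling. The usual case for separation restricts off-path beliefs (e.g., Cho and Sobel, 1990). With noise there are no off-path beliefs, and Lemma 1 provides a different argument. This section fixes the stakes and drops Assumption 2, so costs need be neither multiplicative nor convex.

**Theorem 3.** *Under Assumption 1, fix $s$ and let $\varepsilon\to0$.*

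1. *Every sequence of equilibria has a subsequence along which one of the following holds:*
   - *(a) $A(\theta)\to0$ and $W(\theta)\to0$ for every $\theta\in(0,1)$;*
   - *(b) $A(\theta)\to A^*(\theta)$ and $W(\theta)\to W^*(\theta)$ for every $\theta\in(0,1]$, and $\hat\theta(y)\to\theta$ in probability.*
2. *Both cases occur. In particular, one can choose an equilibrium for each small $\varepsilon$ so that (b) holds.*

The proof is in Appendix D. A pool at a positive action cannot survive, because its members would face the same marginal reward at different marginal costs. A pool at zero that leaves out a positive mass of types cannot survive either, because it would have to be followed by a gap.

In an isoelastic environment, the only limiting waste ratios for interior types are therefore $0$ and $\beta/(\beta+\sigma)$, whatever the difficulty function. Comparing this with Theorem 1 shows that small noise and high stakes are different limits. With $D(a)=e^{a^2}-1$, FK's ratio is attained as the noise vanishes at any fixed stakes. Yet at any fixed noise level, waste vanishes as the stakes grow.

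## 5. Conclusion

FK's waste formula holds more widely than its noiseless derivation suggests. If the growth rate of marginal cost tends to zero, it describes every active equilibrium of a noisy test at high stakes. It fails once that growth rate has a positive limit. When the limit is infinite, and under the conditions of Theorem 2, their lessons for test design change: convexity lowers waste, and a more discriminating test raises it.

The analysis has limitations. The results are asymptotic, and Theorems 1 and 3 give no rate of convergence. For $0<\kappa_\infty<\infty$, I obtain bounds but no formula, and I do not claim that noise lowers every type's waste. The proofs also use bounded types and symmetric, log-concave noise with full support. Whether the same threshold applies to skewed or heavy-tailed noise is left open.

## Appendix A. Inference from Noisy Scores

Throughout this appendix, $\varepsilon=1$ and strategies are nondecreasing, hence bounded. The posterior $P_y$ has density proportional to $g(y-A(\theta))$ with respect to $F$. Since $g$ is log-concave, $P_y$ increases with $y$ in the likelihood-ratio order. So the posterior mean of any bounded nondecreasing function of $\theta$ is nondecreasing in $y$.

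In particular, $R:=B\circ\hat\theta$ is nondecreasing with values in $[0,1]$. The reward is defined for all real $a$, and
$$r'(a)=\int R(a+z)\psi'(z)g(z)\,dz=\int g(y-a)\,dR(y)\in[0,g(0)].\tag{9}$$
Thus either $r$ is constant or $r'>0$ everywhere. Because $g'$ is bounded and continuous, $r'$ is continuously differentiable.

For normal noise, the next lemma is a form of Hamilton's (1993) gradient estimate for the heat equation.

**Lemma 2.** *If $r$ is nonconstant, then $L:=\ln(g(0)/r')$ satisfies, for all $a$ and $t$,*
$$|L'(a)|\le\sqrt{2KL(a)}\qquad\text{and}\qquad\sqrt{L(a+t)}\le\sqrt{L(a)}+|t|\sqrt{K/2}.$$

**Proof.** For each $y$, the function $a\mapsto e^{Ka^2/2}g(y-a)$ is log-convex, since $\psi''\le K$. Mixtures of log-convex functions are log-convex, so (9) shows that $L(a)-Ka^2/2$ is concave. Hence
$$0\le L(a+t)\le L(a)+tL'(a)+Kt^2/2\quad\text{for all } t.$$
Minimizing over $t$ gives the first inequality. Substituting it back gives the second. ∎

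**Proof of Lemma 1.** For part 1, choose $\theta_0<\theta_1$ and $\theta_3>\theta_2$ in $J$.

*Part 1(a).* Choose a 1-Lipschitz function $\phi$ that is nonpositive on $[\theta_0,\theta_1]$, nonnegative on $[\theta_2,\theta_3]$, and zero elsewhere, with $\mathbb E[\phi^+]=\mathbb E[\phi^-]=p>0$. Let $h_n(y):=\mathbb E[\phi(\theta)\mid y]$. Both $\theta+\phi(\theta)$ and $\theta-\phi(\theta)$ are nondecreasing, so
$$|h_n(y')-h_n(y)|\le\hat\theta_n(y')-\hat\theta_n(y)\quad\text{for } y\le y'.$$
Therefore $H_n(\theta):=\mathbb E_Z[h_n(A_n(\theta)+Z)]$ varies over $[\theta_0,\theta_3]$ by at most
$$\eta_n:=\mathbb E\big[\hat\theta_n(A_n(\theta_3)+Z)-\hat\theta_n(A_n(\theta_0)+Z)\big].$$
The nonnegative random variable $R_n(A_n(\theta_3)+Z)-R_n(A_n(\theta_0)+Z)$ has mean $x_n(\theta_3)-x_n(\theta_0)\to0$. As $B^{-1}$ is bounded and uniformly continuous, $\eta_n\to0$. Since $\mathbb E[\phi]=0$, it follows that
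$$\mathbb E[h_n(y)^2]=\mathbb E[\phi(\theta)h_n(y)]=\mathbb E[\phi(\theta)H_n(\theta)]\le2p\,\eta_n\to0.$$
On the other hand,
$$\mathbb E\big[h_n(y)\mathbf 1\{y>A_n(\theta_1)\}\big]=\mathbb E\big[\phi(\theta)\mathbf 1\{y>A_n(\theta_1)\}\big]\ge p\,\big(\mathbb P(Z>-\delta_n)-\tfrac12\big).$$
The left side tends to zero, so $\delta_n\to0$.

*Part 1(b).* By part (a), for large $n$ all types in $[\theta_0,\theta_3]$ take actions in $Y_n:=[A_n(\theta_0),A_n(\theta_0)+1]$. For $y\in Y_n$, the posterior density on $[\theta_0,\theta_3]$ is then at least $g(1)/g(0)$. So $\hat\theta_n(y)$ lies in a fixed compact subset of $(0,1)$, on which $B'$ is bounded away from zero. Differentiating Bayes' rule gives $\hat\theta_n'(y)=\operatorname{Cov}\big(\theta,-\psi'(y-A_n(\theta))\mid y\big)$, that is,
$$\hat\theta_n'(y)=\iint_{t<t'}(t'-t)\big[\psi'(y-A_n(t))-\psi'(y-A_n(t'))\big]\,dP_y(t)\,dP_y(t').$$
The integrand is nonnegative. On $[\theta_0,\theta_1]\times[\theta_2,\theta_3]$ it is at least $(\theta_2-\theta_1)\,\delta_n\min_{[-1,1]}\psi''$. Hence $R_n'\ge c'\delta_n$ on $Y_n$ for a constant $c'>0$. By (9), $r_n'\ge g(1)c'\delta_n$ on $Y_n$.

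*Part 1(c).* The ratio equals one when $\delta_n=0$. Otherwise, part (b) and Lemma 2 give
$$\left|\ln\frac{r_n'(A_n(\theta_2))}{r_n'(A_n(\theta_1))}\right|\le\delta_n\sqrt{2K\ln\frac{g(0)}{c\,\delta_n}}\to0.$$

*Part 2.* Fix $t_0<t_1<t$ in $J$. Let $\pi_n(y):=P_y([0,t_0])$, which is nonincreasing in $y$. Let $y_n$ be the midpoint of $A_n(t_0)$ and $A_n(t_1)$. Then
$$F([t_1,t])\,\mathbb E[\pi_n(A_n(t)+Z)]\le\mathbb E\big[\pi_n(y)\mathbf 1\{\theta\ge t_1\}\big]\le\mathbb P(\theta\ge t_1,\,y<y_n)+\mathbb P(\theta\le t_0,\,y\ge y_n).$$
The last inequality splits on whether $y<y_n$ and uses iterated expectations. Both probabilities vanish, because $A_n(t_1)-A_n(t_0)\to\infty$. So type $t$'s score leaves vanishing posterior probability below any $t_0<t$. The symmetric argument applies above $t$. ∎

The last lemma describes what happens inside a gap above a bottom pool.

**Lemma 3.** *Let $\theta^*\in(0,1)$. Suppose there are numbers $a_n$ such that $A_n(\theta)-a_n\to0$ for $\theta\in(0,\theta^*)$ and $A_n(\theta)-a_n\to\infty$ for $\theta>\theta^*$. Then:*

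1. *For $t\in(0,\theta^*)$, $x_n(t)\to B(\mathbb E[\theta\mid\theta<\theta^*])<B(\theta^*)$.*
2. *For $t>\theta^*$, $\liminf r_n\big(\tfrac14a_n+\tfrac34A_n(t)\big)\ge B(\theta^*)$.*

**Proof.** For part 1, fix $z$. At score $A_n(t)+z$, the likelihood of type $\theta\ne\theta^*$ tends to $g(z)\mathbf 1\{\theta<\theta^*\}$. Apply dominated convergence, first over $\theta$ and then over $z$.

For part 2, fix $z$ and $0<t_0<\theta^*<t_1<t$, and put $y_n:=\frac14a_n+\frac34A_n(t)+z$. For large $n$, the actions of types below $t_0$ are at distance at least $d_n:=y_n-A_n(t_0)$ from $y_n$. The actions of types in $[t_1,t]$ are at distance at most $d_n':=\max\{y_n-A_n(t_1),\,A_n(t)-y_n\}$. Moreover,
$$d_n-d_n'=\min\big\{A_n(t_1)-A_n(t_0),\ \tfrac12(A_n(t)-a_n)+2z+o(1)\big\}\to\infty.$$
By the symmetry and log-concavity of $g$,
$$P_{y_n}([0,t_0])\le\frac{g(d_n)}{F([t_1,t])\,g(d_n')}\le\frac{g(d_n-d_n')}{F([t_1,t])\,g(0)}\to0.$$
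Letting $t_0\uparrow\theta^*$ gives $\liminf\hat\theta_n(y_n)\ge\theta^*$. Fatou's lemma over $z$ completes the proof. ∎

## Appendix B. Proof of Proposition 1

A direct fixed-point argument might return $A\equiv0$. To avoid this, I force high types to signal and then show that the requirement does not bind.

A *floor* is a nondecreasing function $\underline a:(0,1]\to\mathbb R_{\ge0}$ that vanishes on $(0,1/2]$. A *constrained equilibrium* is an equilibrium of the game in which type $\theta$ must choose $a\ge\underline a(\theta)$.

**Lemma 4.** *Under Assumption 1, for any $s$, $\varepsilon$, and floor, a constrained equilibrium exists. Every constrained equilibrium is nondecreasing, with a bound that does not depend on $\varepsilon$. If it satisfies $A(1/2)\ge\underline a(1)$, it is an equilibrium.*

**Proof.** Choose $\bar a$ with $C(\bar a,1)>s+C(\underline a(1),1/2)$. Every type prefers her floor to any action above $\bar a$. Let $\mathcal A\subset L^1(F)$ consist of the nondecreasing functions with values in $[0,\bar a]$. This set is convex, and it is compact by Helly's theorem.

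Given $A\in\mathcal A$, the reward is continuous, so each type has a constrained best response. Every selection of best responses is nondecreasing. Indeed, if a higher type chose a strictly lower action, then each of the two actions would be feasible for both types, and adding their incentive constraints would contradict $C_{a\theta}<0$. Best responses are therefore unique for all but countably many types, and they define a map from $\mathcal A$ to itself.

This map is continuous. If $A_k\to A$ in $L^1(F)$, then $\hat\theta_k\to\hat\theta$ pointwise, because $g$ is Lipschitz and positive. The rewards have a common Lipschitz constant, so they converge uniformly on $[0,\bar a]$. Best responses then converge wherever the limiting one is unique, and hence in $L^1(F)$. Schauder's theorem gives a fixed point. Assigning a best response to every type yields a constrained equilibrium.

Finally, suppose $A(1/2)\ge\underline a(1)$. Type $1/2$ is unconstrained, so she weakly prefers $A(1/2)$ to every lower action. By single crossing, so does every higher type, and $A(1/2)$ is feasible for all of them. Thus no excluded action is a profitable deviation. ∎

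Now let $\varepsilon=1$, impose Assumption 2, and use the floor $\underline a(\theta)=\mathbf 1\{\theta>1/2\}$.

**Lemma 5.** *Let $A_n$ be equilibria, or constrained equilibria, at stakes $s_n\to\infty$. If $A_n(\theta')$ is bounded for some $\theta'>0$, then along a subsequence $A_n(\theta)\to0$ for every $\theta\in(0,1)$.*

**Proof.** Step 1 of the proof of Theorem 1 also applies to constrained equilibria. The $b_n$ remain uniformly bounded, since the floor costs at most $D(1)S(1/2)$. Inequality (4) holds because any type can choose $\max\{A_n(t),1\}$, which earns at least $x_n(t)$ and raises $D/s_n$ above $b_n(t)$ by at most $D(1)/s_n\to0$. Condition (1) holds at any action strictly above the floor.

Pass to a subsequence with limits $b$ and $x$, and let $\theta^*:=\sup\{\theta:b(\theta)=0\}\ge\theta'$. By (4) and Lemma 1, the difference between the actions of any two types in $(0,\theta^*)$ vanishes.

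Choose $0<\theta_1<\theta_2<\min\{\theta',1/2\}$. These types are unconstrained and their actions are bounded. If $A_n(\theta_1)\not\to0$, then along a further subsequence both actions stay in a compact subset of $(0,\infty)$. There $\kappa$ is bounded, which contradicts (6). Hence $A_n\to0$ on $(0,\theta^*)$.

It remains to show that $\theta^*=1$. Suppose not. For $t>\theta^*$ we have $b(t)>0$, so $A_n(t)\to\infty$. Lemma 3 applies with $a_n=0$. It shows that $x<B(\theta^*)$ on $(0,\theta^*)$, and that the action $\frac34A_n(t)$ earns at least $B(\theta^*)$ in the limit. This action is eventually feasible for every type.

If $\kappa_\infty>0$, then (3) gives $D(\frac34a)/D(a)\to0$ as $a\to\infty$, so $D(\frac34A_n(t))/s_n\to0$. A type below $\theta^*$ then gains by deviating to $\frac34A_n(t)$, a contradiction.

If $\kappa_\infty=0$, then $x(t)=B(t)$ for $t>\theta^*$, by (ii) in Step 1. Convexity gives $D(\frac34a)\le\frac34D(a)$. Since type $t$ does not deviate to $\frac34A_n(t)$,
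$$\tfrac14S(t)b(t)\le B(t)-B(\theta^*).$$
Thus $b(t)\to0$ as $t\downarrow\theta^*$. For $\theta<\theta^*$, (4) gives $x(\theta)\ge B(t)-S(\theta)b(t)$, and the right side tends to $B(\theta^*)$. This is again a contradiction. ∎

**Proof of Proposition 1.**

*Part 1.* If $A_n(\theta)$ were bounded along a sequence of active equilibria, Lemma 5 would contradict $A_n(1/2)\ge1$. For dormant equilibria, Lemma 5 applies to every subsequence with $\theta'=1/2$. So $A_n(\theta)\to0$ on $(0,1)$, and hence $W_n(\theta)\to0$.

*Part 2.* Suppose there is no active equilibrium at stakes $s_n\to\infty$. By Lemma 4, there are constrained equilibria, and they must satisfy $A_n(1/2)<1$. Lemma 5 then gives $A_n(3/4)\to0$ along a subsequence, which violates the floor.

*Part 3.* Suppose $A_n\not\equiv0$ are dormant equilibria at stakes $s_n\to\infty$. Then $r_n$ is nonconstant, so $r_n'>0$. As $D'(0)=0$, every type takes a positive action and satisfies (1). By part 1, $b_n\to0$ on $(0,1)$, so (6) and part 1(b) of Lemma 1 apply to any interior types $\theta_1<\theta_2$. Let $M$ bound $D''$ on $(0,1]$. For large $n$ we have $\delta_n>0$ and, for some constants $c_1,c_2>0$,
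$$M\delta_n\ge D'(A_n(\theta_2))-D'(A_n(\theta_1))\ge c_1D'(A_n(\theta_2))=\frac{c_1s_n\,r_n'(A_n(\theta_2))}{S(\theta_2)}\ge c_2s_n\delta_n.$$
This is impossible as $s_n\to\infty$. ∎

## Appendix C. Proof of Theorem 2

Take active equilibria $A_n$ at stakes $s_n\to\infty$, and fix $\theta^\circ\in(0,1)$. Define
$$a_n:=A_n(\theta^\circ),\qquad k_n:=\kappa(a_n),\qquad u_n(\theta):=A_n(\theta)-a_n,\qquad\ell(\theta):=\ln\frac{S(\theta^\circ)}{S(\theta)}.$$
Both $a_n$ and $k_n$ diverge. Below, $n$ is large, and $c$ and $M$ are positive constants that may change from line to line but do not depend on $n$, $\theta$, or $z$.

*Step 1: The spread of actions.* By Theorem 1, $b_n\to0$, so (6) holds for all interior types. Since $\ln\kappa$ is Lipschitz,
$$k_nu_n(\theta)\to\ell(\theta)\quad\text{for every }\theta\in(0,1).\tag{10}$$
I claim also that
$$k_n\min\{|u_n(\theta)|,1\}\le M|\ell(\theta)|\quad\text{for every }\theta\in(0,1].\tag{11}$$

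Part 1(b) of Lemma 1 and (10) give $r_n'(a_n)\ge c/k_n$. By Lemma 2, $|(\ln r_n')'|\le M\sqrt{\ln k_n}$ on $[a_n-2,a_n+2]$. On that interval we also have $\kappa\ge ck_n$. For any type with a positive action, (1) gives
$$\ell(\theta)=\ln\frac{D'(A_n(\theta))}{D'(a_n)}-\ln\frac{r_n'(A_n(\theta))}{r_n'(a_n)}.\tag{12}$$
There are three cases.

- If $|u_n(\theta)|\le2$, then (12) gives $|\ell(\theta)|\ge(ck_n-M\sqrt{\ln k_n})\,|u_n(\theta)|$.
- If $u_n(\theta)>2$, then (12), the convexity of $D$, and $r_n'\le g(0)$ give $\ell(\theta)\ge ck_n-M\ln k_n$.
- If $u_n(\theta)<-2$, use the fact that type $\theta$ does not deviate to $a_n-1$. Since $D\le D'$ at large actions by (3),
$$s_nr_n'(a_n)e^{-M\sqrt{\ln k_n}}\le s_n\big[r_n(a_n-1)-r_n(a_n-2)\big]\le S(\theta)D(a_n-1)\le S(\theta)e^{-ck_n}D'(a_n).$$
As $s_nr_n'(a_n)=S(\theta^\circ)D'(a_n)$, this yields $-\ell(\theta)\ge ck_n-M\sqrt{\ln k_n}$.

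Each case implies (11).

*Step 2: The marginal reward.* With expectations taken over $\theta$, let
$$p_n(z):=\mathbb E[g(z-u_n)],\qquad N_n(z):=\mathbb E\big[(\theta-\mu)\big(g(z-u_n)-g(z)\big)\big].$$
Then $\hat\theta_n(a_n+z)-\mu=N_n(z)/p_n(z)$. We have $|g(z-u)-g(z)|\le M\min\{|u|,1\}$. So (10), (11), and dominated convergence give $p_n(z)\to g(z)$ and $k_nN_n(z)\to-g'(z)\Gamma$. Hence, for every $z$,
$$f_n(z):=k_n\big[R_n(a_n+z)-B(\mu)\big]\to B'(\mu)\,\Gamma\,\psi'(z).\tag{13}$$

Next I show that $f_n$ is bounded in $L^2(g)$. First, $p_n\ge cg$. To see this, note that a fixed positive mass of types has $u_n\in[0,1]$, and a fixed positive mass has $u_n\in[-1,0]$. The first group has $g(z-u_n)\ge g(z)$ when $z\ge1$, and the second when $z\le-1$. Both have $g(z-u_n)\ge g(2)$ when $|z|\le1$.

Let $Q_n(z):=\mathbb E\big[(\sqrt{g(z-u_n)}-\sqrt{g(z)})^2\big]$. By Cauchy–Schwarz, $N_n^2\le2(p_n+g)Q_n$, and so $(N_n/p_n)^2g\le MQ_n$. The derivative of $\sqrt g$ has squared $L^2$ norm $I/4$. Therefore, by (11),
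$$\int Q_n(z)\,dz\le\mathbb E\big[\min\{Iu_n^2/4,\,2\}\big]\le M\,\mathbb E[\ell^2]/k_n^2.$$
Finally, $|B(t)-B(\mu)|\le M|t-\mu|$ on $[0,1]$, because $B$ is bounded and differentiable at $\mu$. Together these bound $\int f_n^2\,g$.

A bounded sequence in $L^2(g)$ that converges pointwise converges weakly to the same limit. Using (9), (13), and $\int\psi'g=0$,
$$k_nr_n'(a_n)=\int f_n\,\psi'\,g\to B'(\mu)\,\Gamma\,I.\tag{14}$$

*Step 3: Costs.* First, $\kappa(a)D(a)/D'(a)\to1$ as $a\to\infty$. Indeed,
$$\frac{\kappa(a)D(a)}{D'(a)}=\int_0^{\kappa(a)}\exp\Big(-\int_{a-\tau/\kappa(a)}^a\kappa(v)\,dv\Big)d\tau+\frac{\kappa(a)D(a-1)}{D'(a)}.$$
The integrand tends to $e^{-\tau}$ and is at most $e^{-c\tau}$. The last term is at most $\kappa(a)e^{-c\kappa(a)}$, which vanishes.

Combining this limit with the equality in (7) and with (14),
$$\frac{S(\theta^\circ)D(a_n)}{s_n}\sim\frac{B'(\mu)\,\Gamma\,I}{k_n^2}.\tag{15}$$
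Let $a_n^*:=D^{-1}(s_n)$. By (15), $a_n^*>a_n$ and $\int_{a_n}^{a_n^*}D'/D=2\ln k_n+O(1)$. Since $D'/D\ge ck_n$ on $[a_n,a_n+1]$, we get $a_n^*-a_n\to0$, and so $\kappa(a_n^*)\sim k_n$. Dividing (15) by $B(\theta^\circ)$ proves the first formula. In an isoelastic environment, $B'(\mu)=\beta\mu^{\beta-1}$ and $\Gamma=\sigma\mu T$, which gives (8). ∎

## Appendix D. Proof of Theorem 3

Let $a^\dagger>0$ solve $C(a^\dagger,1/4)=V(1/2)-V(1/4)$, and use the floor $\underline a(\theta):=a^\dagger\max\{\theta-1/2,\,0\}$. Take $\varepsilon_n\to0$, and let $A_n$ be either a sequence of equilibria or a sequence of constrained equilibria. The strategies are uniformly bounded, so along a subsequence $A_n\to A$ and $x_n\to x$ pointwise. The lemmas of Appendix A apply to the rescaled strategies $A_n/\varepsilon_n$. Rescaling changes neither $x_n$ nor ratios of marginal rewards.

*Step 1: There is no pool at a positive action.* Suppose $A\equiv a>0$ on an open interval $J$. In the constrained case, the floor is strictly below $a$ on $J$, since it is at most $a$ there and is strictly increasing wherever it is positive. So, for large $n$, any two types $\theta_1<\theta_2$ in $J$ satisfy (1) and can mimic each other. The change in cost from doing so vanishes, so $x$ is constant on $J$. Part 1(c) of Lemma 1 and (1) now give $C_a(a,\theta_1)=C_a(a,\theta_2)$, contradicting $C_{a\theta}<0$.

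*Step 2: There is no partial pool at zero.* Let $\theta^*:=\sup\{\theta:A(\theta)=0\}$, with $\theta^*:=0$ if the set is empty. If $\theta^*=1$, case (a) holds. In the constrained case, $\theta^*\le1/2$.

Suppose $\theta^*<1$. By Step 1, $A$ is strictly increasing on $(\theta^*,1]$, so differences in rescaled actions diverge there. By part 2 of Lemma 1 and monotonicity, these types are revealed in the limit, and $x=B$ on $(\theta^*,1]$.

Suppose also that $\theta^*>0$. Types in $(0,\theta^*)$ can mimic one another at vanishing cost, so $x$ is constant there. By part 1(a) of Lemma 1, differences in their rescaled actions vanish. Lemma 3 therefore applies with $a_n=A_n(\theta^*/2)/\varepsilon_n$. It shows that $x<B(\theta^*)$ on $(0,\theta^*)$. It also shows that, for each $t>\theta^*$, some actions converging to $\frac34A(t)$ earn at least $B(\theta^*)$ in the limit. Let $a^+:=\lim_{t\downarrow\theta^*}A(t)$.

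If $a^+=0$, consider a type $\theta<\theta^*$. She does not mimic $t$, so $s\,x(\theta)\ge V(t)-C(A(t),\theta)$. Letting $t\downarrow\theta^*$ gives $x(\theta)\ge B(\theta^*)$, a contradiction.

If $a^+>0$, then for $t$ close to $\theta^*$ any floor is strictly below $\frac34a^+$, so the downward deviation is feasible. Hence
$$C(A(t),t)-C(\tfrac34A(t),t)\le V(t)-V(\theta^*).$$
Letting $t\downarrow\theta^*$ gives $C(a^+,\theta^*)\le C(\frac34a^+,\theta^*)$, again a contradiction.

So either case (a) holds, or $A$ is strictly increasing and $x=B$ on $(0,1]$.

*Step 3: Part 1.* Suppose the $A_n$ are equilibria and case (a) fails. Passing to the limit in the incentive constraints, for all $\theta,t\in(0,1]$,
$$V(\theta)-C(A(\theta),\theta)\ge\max\big\{0,\ V(t)-C(A(t),\theta)\big\}.$$
Letting $\theta\to0$ gives $V(t)\le C(A(t),0)$. With $A(0):=0$ and off-path beliefs equal to zero, $A$ is thus a separating equilibrium of the noiseless game. By uniqueness, $A=A^*$, and case (b) holds.

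For completeness, uniqueness follows from the differential equation $A'=V'/C_a$. Two distinct separating strategies cannot meet on $(0,1)$, so suppose $A>\tilde A$ there. Then $\Delta(\theta):=C(A(\theta),\theta)-C(\tilde A(\theta),\theta)$ is positive, with $\Delta'=\int_{\tilde A}^{A}C_{a\theta}\,da<0$. This contradicts $\Delta(\theta)\le V(\theta)\to0$ as $\theta\to0$.

*Step 4: Part 2.* The equilibrium $A\equiv0$ gives case (a). For case (b), let the $A_n$ be constrained equilibria. Since $\theta^*\le1/2$, Step 2 gives $x=B$ on $(0,1]$. Type $1/4$ does not mimic type $1/2$, so $C(A(1/2),1/4)\ge V(1/2)-V(1/4)$. That is, $A(1/2)\ge a^\dagger>\underline a(1)$.

This holds for every subsequential limit. By Lemma 4, for all small $\varepsilon$ a constrained equilibrium therefore exists and is an equilibrium. These equilibria respect the floor, so no subsequence of them satisfies (a). By part 1, they satisfy (b). ∎
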